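# The Cost of Unknown Attraction in Cascading Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading reinforcement learning (RL), an agent shows a list of at most $m$ out of $N$ items, the user clicks the first attractive one, and the click moves the user to a new state. The existing lower bound for this model sets every attraction probability to one, so it measures only the cost of learning transitions. We ask what it costs to learn the attraction probabilities when the transitions are known. For $S$ states, horizon $H$ and polynomially large $K$, we show that the minimax regret over $K$ episodes is

$$\tilde\Theta\big(H\sqrt{SDK}\big),\qquad D=1+\min\Big\{d,\ \frac{d^2\min\{S,\sqrt H\}}{N}\Big\},\qquad d=N-m.$$

The rate is $H\sqrt{SNK}$ for short lists and $H\sqrt{SK}$ for full rankings. Between them lies a regime that scales as $H^{5/4}$. One polynomial-time algorithm attains the rate for every list length.

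## 1 Introduction

Cascading RL (Du, Srikant and Chen, 2024) models a recommendation session in which every click changes the user's state. Each state-item pair has two unknowns: an attraction probability $q$ and a transition distribution $p$. Du et al. prove regret $\tilde O(H\sqrt{HSNK})$. They obtain a lower bound $\Omega(H\sqrt{SNK})$ by taking $q\equiv1$, which turns the model into an ordinary MDP.

That lower bound says nothing about attraction. Yet attraction is the only unknown in their motivating application. If the state records the types of the last few videos watched, then the effect of a click on the state is known in advance. We therefore ask: *how hard is cascading RL when only the attraction probabilities are unknown?*

There are still $SN$ parameters, so one might expect the same rate. Instead, the answer depends on the number $d=N-m$ of items that must be left off the list. With $\kappa=\min\{S,\sqrt H\}$, there are three regimes.

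| Omitted items | Minimax regret, up to logarithms |
|---|---|
| $d\le\sqrt{N/\kappa}$ | $H\sqrt{SK}$ |
| $\sqrt{N/\kappa}\le d\le N/\kappa$ | $Hd\sqrt{\kappa SK/N}$, which is $H^{5/4}d\sqrt{SK/N}$ if $S\ge\sqrt H$ |
| $d\ge N/\kappa$ | $H\sqrt{SdK}$ |

Three difficulties arise. First, one bonus per item costs a factor $\sqrt N$. The errors of different items must cancel instead, and adaptive sampling can bias them all in one direction. Second, the best ranking changes with the remaining horizon, and so do the items that the user examines. Treating the steps separately costs a factor $\sqrt H$. Third, omitted items produce no feedback, and which items to omit is itself unknown.

Our contributions are as follows.

- We give an algorithm, $\mathtt{CascadingReplay}$, with expected regret $\tilde O(H\sqrt{SDK})$. For known transitions, this improves the bound of Du et al. by a factor $\sqrt{HN/D}$, which lies between $\sqrt H$ and $\sqrt{HN}$.
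- We prove a matching lower bound for every $m$. Its instances are random walks in which the weakest listed items carry a rare, large gain. This produces the factor $\kappa$, which has no bandit counterpart.
- We deduce that $\tilde\Theta(H^2SD/\varepsilon^2)$ episodes are necessary and sufficient to find a policy with small expected suboptimality $\varepsilon$.

## 2 Related Work

**Cascading bandits and cascading RL.** Cascading bandits are due to Kveton et al. (2015) and Combes et al. (2015). Vial et al. (2022) prove the minimax rate $\tilde\Theta(\sqrt{NK})$ when $N/m$ is an integer of at least four, and they point out the regime $m\to N$. These models have no state. The closest work is Du et al. (2024), whose model and planning oracle we use. Their upper bound also covers unknown transitions, and it is the best published bound we know for our setting.

**Stochastic action sets and exogenous randomness.** For $m=N$, planning is the same as in an MDP with stochastic action sets (Boutilier et al., 2018). Related learning guarantees cover lookahead information (Merlis, 2024) and exogenous variables with known controlled dynamics (Maran et al., 2026; Pla et al., 2026). In those works the relevant randomness is observed whatever the agent does. Here the list censors it, and the list length is capped.

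**Techniques.** We build on randomized planning (Russo, 2019), optimistic termination (Brafman and Tennenholtz, 2002), and the separation of estimation samples from adaptive choices (Auer, 2002). Measuring uncertainty by the expected maximum of a random process follows the Gaussian-width approach of Wagenmaker et al. (2021). We also use the total-variance argument (Azar et al., 2017). The bound on total absolute deviation is due to Zhou et al. (2026), who likewise exploit monotonicity of values in the horizon.

## 3 Problem Formulation

There are $S$ states, regular items $[N]$, and a virtual item $a_\bot$ that stands for no click. An action is an ordered list of at most $m$ regular items, where $1\le m\le N$, followed by $a_\bot$. In state $s$, item $a$ is attractive independently with probability $q(s,a)$, and $q(s,a_\bot)=1$. The user examines the list up to the first attractive item $a$ and clicks it. The agent sees the click, earns $r(s,a)\in[0,1]$ with $r(s,a_\bot)=0$, and moves according to $p(\cdot|s,a)$.

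The agent knows $p$ and $r$ but not $q$. Before episode $k$ it chooses a deterministic Markov policy $\pi^k$, which runs for $H$ steps from $s_1$. Let $\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. The regret is $\mathcal R(K)=\sum_{k\le K}\Delta(\pi^k)$.

Unlike Du et al., we allow the empty list. This changes no optimal value if, for example, ignoring the list ends the session. Without it, a state where every item is worse than no click would pose an $N$-armed bandit for every $m$. Our lower bound holds under either convention.

**Notation.** Throughout,

$$d=N-m,\quad \kappa=\min\{S,\sqrt H\},\quad D=1+\min\{d,\kappa d^2/N\},\quad P=2SNH,\quad L=\log K.$$

We assume $K\ge P^{c_0}$ for a large universal constant $c_0$. Thus $L$ is as large a constant as needed, and each factor $(PL)^{O(1)}$ in the proofs is at most $K^{0.01}$. We write $x\lesssim y$ for $x\le Cy$, and $x\preceq y$ for $x\le CL^Cy$, with $C$ universal. Operations on vectors are coordinatewise, and $0/0=0$.

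## 4 Sensitivity of a Cascading List

### 4.1 Properties of a Single Step

Let $W_n$ be the optimal value with $n$ steps to go, so that $V_h^*=W_{H-h+1}$. We use all $0\le n\le3H$. Fix a state $s$ and a list $A$, and put

$$w_n(a)=r(s,a)+p(\cdot|s,a)^\top W_{n-1},\qquad w_0=0.$$

For $n\le n'$, both $W_{n'}-W_n$ and $w_{n'}-w_n$ lie in $[0,n'-n]$.

Let $X\in\{0,1\}^N$ indicate the attractive items. Write $q_a=q(s,a)$ and $v_a=q_a(1-q_a)$. We use the following quantities.

- $Y_n$ is the weight $w_n$ of the clicked item.
- $M_n$ is the largest weight of an attractive item, listed or not, including $a_\bot$. We set $R_n=M_n-Y_n\ge0$.
- $g_n=W_n(s)-\mathbb EY_n\ge0$ is the gap of the list, and $\bar g_n=g_n+N/K$.
- $O_a$ indicates that $a$ is examined, and $\iota_a=v_a\mathbb EO_a$ is the information gained about $a$.

For a function $F$ of $X$, let $\partial_aF=F|_{X_a=1}-F|_{X_a=0}$, and set

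$$\nabla_aF=v_a\mathbb E\partial_aF=\mathrm{Cov}(X_a,F),\qquad \mathrm{Dev}\,F=\mathbb E|F-\mathbb EF|.$$

The variables $O_a(X_a-q_a)$ are centered and orthogonal, with second moments $\iota_a$. Also $\partial_aY_n=O_a\partial_aY_n$. Hence, using Bessel's inequality for the second bound,

$$|\nabla_aY_n|\le3H\iota_a,\qquad\sum_a(\nabla_aY_n)^2/\iota_a\le\mathrm{Var}\,Y_n.\tag{1}$$

**Lemma 1 (Total Influence).** *Let $|F|\le6H$ be determined by the first attractive item in each of at most three fixed lists of any length. Then, for $j=1,2$,*

$$\sum_av_a\mathbb E|\partial_aF|^j\lesssim L\,\mathbb E|F|^j+K^{-2}.$$

For $G\subseteq[N]$, let $f(G)$ be the expected largest weight $w_n$ of an attractive item in $G\cup\{a_\bot\}$. This function is monotone and submodular, and $W_n(s)=\max_{|G|\le m}f(G)$. Let

$$\lambda=\max_{b\notin A}\,[f(A\cup\{b\})-f(A)],$$

with $\lambda=0$ if $A$ contains every item. We say that *lists are long* if $N\ge L^3(d+1)$.

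**Lemma 2 (Marginal Items).**

*(i) If $\lambda>2g_n+1/K$, then $|A|=m$, and all but $d+O(L)$ items satisfy $\nabla_aY_n\ge\lambda/4$.*

*(ii) If lists are long, then $\lambda\preceq\bar g_n+\mathrm{Dev}(Y_n)/N$.*

*(iii) We have $0\le\nabla_aM_n\le\lambda$ for $a\notin A$, and $0\le\nabla_aM_n\le\nabla_aY_n+g_n$ for $a\in A$.*

The length constraint costs $\mathbb EM_n-W_n(s)$. Let $\rho_n$ equal this cost if it exceeds $\bar g_n$, and let $\rho_n=0$ otherwise. Then

$$\mathbb ER_n\le2\bar g_n+\rho_n.\tag{2}$$

Let $\iota_*$ be the $\lceil L^2d\rceil$-th smallest $\iota_a$, with $\iota_*=0$ if $d=0$.

**Lemma 3 (Cost of the Length Constraint).** *If lists are long, then*

$$\rho_n\preceq\frac dN\mathrm{Dev}\,Y_n,\qquad\rho_n^2\lesssim d\,\iota_*\min\{H\rho_n,\mathrm{Var}\,Y_n\}.$$

**Remark.** When the constraint is costly, a good list must be informative about almost every item. The quantity $\iota_*$ does not depend on $n$, so this fact can be used at several horizons at once.

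### 4.2 Properties of an Episode

**Lemma 4 (Shifted Horizons).** *Fix a policy $\pi$ and an integer $0\le\tau\le2H$. At step $h$, take $s=s_h$, $A=\pi_h(s_h)$ and $n=H-h+1$. Then $\mathbb E^\pi\sum_hg_n=\Delta(\pi)$, and*

$$\mathbb E^\pi\sum_hg_{n+\tau}\le3H,\qquad\mathbb E^\pi\sum_h\mathrm{Var}\,Y_{n+\tau}\lesssim H^2,$$

$$\mathbb E^\pi\sum_h\mathrm{Var}(Y_{n+\tau}-Y_n)\lesssim\tau H,\qquad\mathbb E^\pi\sum_h\mathrm{Dev}\,Y_{n+\tau}\lesssim\kappa H.$$

**Remark.** There are about $H/\tau$ blocks of $\tau$ steps, and a shift by $\tau$ has total variance $O(\tau H)$. The product is $O(H^2)$ at every scale. This is why changing rankings cost only logarithmic factors.

Appendix A proves the four lemmas.

## 5 Regret Minimization

### 5.1 Algorithm $\mathtt{CascadingReplay}$

The algorithm uses two kinds of episodes. *Scouting* episodes explore and fix the sample sizes. *Replay* episodes repeat earlier policies and supply fresh samples of those sizes. This makes the estimation errors of different items independent and centered.

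Write $e=(s,a)$ for a pair with $a\in[N]$, and let $B=\lceil K^{0.45}\rceil$. Let $\nu_t(e)$ count the examinations of $e$ in scouting episodes before the $t$-th. For any counts $\nu$, write $\bar\nu=\max\{\nu,B\}$. Once $e$ has $B$ scouting observations, let $\check q(e)$ be the mean of the first $B$, and let $\check v=\check q(1-\check q)$. The estimate $\hat q(e)$ equals $\check q(e)$ until step 4 first sets it.

**Algorithm 1.** For $t=1,2,\dots$, until $K$ episodes have been played in total:

1. Draw independent uniform signs $\epsilon_t(e)$. Set $\beta_t=B/\bar\nu_t$. Where $\nu_t\ge B$, set $\tilde q_t=\hat q+\epsilon_tL\sqrt{\check v/\nu_t}$, clipped to $[0,1]$. Elsewhere $\beta_t=1$, and $\tilde q_t$ is irrelevant.
2. Form the following planning model. Whenever $e$ is examined, the episode stops with an extra payoff $2H$ with probability $\beta_t(e)$. Otherwise the item is clicked with probability $\tilde q_t(e)$.
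3. Play an optimal policy $\pi_t$ of this model for one scouting episode.
4. If $t\in\{1,2,4,\dots\}$, set $\nu^-=\nu_{t+1}$ and replay $\pi_1,\dots,\pi_t$ once each. Where $\nu^-(e)\ge B$, let $\hat q(e)$ be the mean of the first $\lceil\nu^-(e)/8\rceil$ observations of $e$ in this replay, or $0$ if there are too few.

Step 3 is backward induction. Each backup is a cascading list problem with attraction and weight

$$\tilde u=\beta_t+(1-\beta_t)\tilde q_t,\qquad\tilde w=\frac{2H\beta_t+(1-\beta_t)\tilde q_t\,(r+p^\top\tilde V_{h+1})}{\tilde u}.$$

The oracle $\mathtt{BestPerm}$ finds the best nonempty list for arbitrary attractions and weights in time $O(Nm+N\log N)$ (Du et al., 2024, Lemma 2). We compare its output with the empty list. Planning thus takes $SH$ oracle calls and $O(S^2NH)$ further operations.

### 5.2 Theoretical Guarantee

**Theorem 1 (Regret Upper Bound).** *For all $S,H,N,m$ and $K\ge P^{c_0}$, algorithm $\mathtt{CascadingReplay}$ satisfies*

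$$\mathbb E\mathcal R(K)=\tilde O\big(H\sqrt{SDK}\big).$$

The proof, in Appendix B, first bounds the regret by the total effect of the random signs on the chosen policies. It then splits this effect into two parts. One part is shared by all good lists, and there the signs cancel. The other comes from the length constraint, and Lemmas 2 and 3 control it.

**Lower bound and optimality.** The next theorem, proved in Appendix C, shows that all three regimes are unavoidable.

**Theorem 2 (Lower Bound).** *Let $S,H\ge6$, $N\ge2$ and $K\ge P^{c_0}$. For every $m$, there are $p$, $r$ and a prior on $q$ such that any policy $\hat\pi$ computed from at most $K$ episodes satisfies $\mathbb E\Delta(\hat\pi)\gtrsim H\sqrt{SD/K}$. In particular, every algorithm has $\mathbb E\mathcal R(K)\gtrsim H\sqrt{SDK}$ on some instance.*

## 6 Best Policy Identification

**Corollary 3.** *For $\varepsilon\le P^{-c_0}$ and $S,H,N$ as in Theorem 2, the smallest fixed budget that guarantees $\mathbb E\Delta(\hat\pi)\le\varepsilon$ is $\tilde\Theta(H^2SD/\varepsilon^2)$ episodes.*

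*Proof.* For the upper bound, run Algorithm 1 and return the policy of a uniformly random episode. For the lower bound, apply Theorem 2, padding the budget to $P^{c_0}$ if it is smaller. ∎

## 7 Conclusion

We determined the cost of unknown attraction probabilities in cascading RL for every list length, up to logarithmic factors. The guarantees are in expectation and require $K\ge(2SNH)^{c_0}$ with a large, unoptimized $c_0$. In particular, the rate for full rankings is free of $N$, but this threshold is not. The correct threshold remains open.

# Appendix

## A Proofs for Section 4

*Proof of Lemma 1.* Let $O^i_a$ indicate that a scan of the $i$-th list reaches $a$. These indicators do not depend on $X_a$, and $\partial_aF=0$ unless one of them equals one. Given the other coordinates,

$$\mathbb E\big[|F|^j|X_a-q_a|\big]=v_a\big(\big|F|_{X_a=1}\big|^j+\big|F|_{X_a=0}\big|^j\big)\ge\tfrac12v_a|\partial_aF|^j.$$

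So the sum is at most $2\sum_i\mathbb E[|F|^j\Gamma_i]$, where $\Gamma_i=\sum_aO_a^i|X_a-q_a|$.

We have $\Gamma_i\le1+Q_i$, where $Q_i$ sums $q_a$ over the items rejected in scan $i$. If $Q_i>x$, then the shortest prefix with $\sum q_a>x$ was entirely rejected. Hence $\Pr[Q_i>x]\le e^{-x}$ and $\mathbb E(Q_i-3L)_+\le K^{-3}$. Splitting $Q_i$ at $3L$ proves the lemma. ∎

*Proof of Lemma 2.* We omit the index $n$.

(i) If $|A|<m$, then $\lambda\le g$. So $|A|=m$. Let $b$ attain $\lambda$, and let $a\in A$. Deleting $a$ leaves a list of value $\mathbb EY-q_a\mathbb E\partial_aY$. By submodularity, this value is at most

$$f(A\setminus\{a\})\le f(A\cup\{b\}\setminus\{a\})-\lambda\le W(s)-\lambda.$$

Thus $q_a\mathbb E\partial_aY\ge\lambda-g\ge\lambda/2>1/(2K)$. Every listed item is therefore examined with probability at least $1/(6HK)$, so only $O(L)$ listed items have $q_a>1/2$. The others satisfy $\nabla_aY\ge\lambda/4$.

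(ii) Either $\lambda\le2\bar g$, or (i) and Lemma 1 give $N\lambda/8\le\|\nabla Y\|_1\lesssim L\,\mathrm{Dev}\,Y+K^{-2}$.

(iii) Clearly $\partial_aM\ge0$. For $a\notin A$, submodularity gives

$$\nabla_aM\le q_a\mathbb E\partial_aM=f([N])-f([N]\setminus\{a\})\le\lambda.$$

For $a\in A$, let $M^A\ge Y$ be the maximum restricted to $A\cup\{a_\bot\}$. Then $\partial_aM\le\partial_aM^A$, and $\mathrm{Cov}(X_a,M^A-Y)\le\mathbb E[M^A-Y]\le g$. ∎

*Proof of Lemma 3.* Suppose $\rho>0$, so that $\rho>g+N/K$ and $d\ge1$. Take an optimal list, with clicked weight $Y^*$ and largest marginal gain $\lambda^*$.

Submodularity gives $\rho\le N\lambda^*$, so Lemma 2(i) applies to this list. It therefore has $m$ items, which improves the bound to $\rho\le d\lambda^*$. Hence all but $d+O(L)$ items have $\nabla_aY^*\ge\rho/(4d)$.

Next, $\mathbb E|Y^*-Y|\le\mathbb E[M-Y^*]+\mathbb E[M-Y]\le3\rho$. By Lemma 1, $\|\nabla Y^*-\nabla Y\|_1\lesssim L\rho$. So all but $O(Ld)$ items satisfy $\nabla_aY\ge\rho/(8d)$.

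These include half of all items, so Lemma 1 gives $N\rho/d\lesssim L\,\mathrm{Dev}\,Y$. The term $K^{-2}$ is absorbed because $\rho>1/K$. They also include $d$ items with $\iota_a\le\iota_*$. Applying (1) to these gives $\rho\le24dH\iota_*$ and $\rho^2\le64d\,\iota_*\mathrm{Var}\,Y$. ∎

*Proof of Lemma 4.* Let $\Phi_h=W_{n+\tau}(s_h)$, and let $\bar r_h\in[0,1]$ be the expected reward at step $h$. Then

$$\mathbb E[\Phi_{h+1}|s_h]=\Phi_h-\bar r_h-g_{n+\tau}.$$

Telescoping gives both statements about gaps.

Suppose $\Theta_h\in[0,b]$ is a function of $s_h$ with $\mathbb E[\Theta_{h+1}|s_h]\ge\Theta_h-c_h$ and $c_h\ge0$. Then $\mathrm{Var}(\Theta_{h+1}|s_h)\le\mathbb E[\Theta_{h+1}^2|s_h]-\Theta_h^2+2bc_h$, so

$$\mathbb E\sum_h\mathrm{Var}(\Theta_{h+1}|s_h)\le b^2+2b\,\mathbb E\sum_hc_h.$$

First take $\Theta_h=\Phi_h$, $b=3H$ and $c_h=1+g_{n+\tau}$. The variable $Y_{n+\tau}$ is a reward plus the expectation of $\Phi_{h+1}$ given the click, so this proves the $H^2$ bound. Next take $\Theta_h=\Phi_h-W_n(s_h)$, $b=\tau$ and $c_h=g_{n+\tau}$. The rewards cancel, which proves the $\tau H$ bound.

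By Cauchy–Schwarz, the total deviation is $O(H^{3/2})$. For the bound $O(SH)$, we use a version of the potential of Zhou et al. (2026):

$$\phi_h=\sum_{s'}|\Phi_h-W_{n+\tau}(s')|\in[0,3SH].$$

The term $s'=s_h$ vanishes. Jensen's inequality on the other terms gives

$$\mathbb E[\phi_{h+1}|s_h]\ge\phi_h-S(2+g_{n+\tau})+\mathbb E\big[|\Phi_{h+1}-W_{n+\tau-1}(s_h)|\,\big|\,s_h\big].$$

The last term therefore sums to $O(SH)$ in expectation. Finally, $\mathrm{Dev}\,Y_{n+\tau}$ is at most one plus twice that term. ∎

## B Proofs for the Regret Upper Bound

Let the algorithm run for $T=2^{\lceil\log_2K\rceil}$ scouting episodes, ignoring its stopping rule. Each policy is replayed $O(L)$ times, so

$$\mathcal R(K)\lesssim L\sum_{t\le T}\Delta(\pi_t).\tag{3}$$

Let $\mu_\pi(e)$ be the expected number of examinations of $e$ under $\pi$, and let $\Sigma_t=\sum_{t'<t}\mu_{\pi_{t'}}$. Define

$$x_\pi(s,a)=\sum_h\Pr\nolimits^\pi[s_h=s]\ \mathbb E\,\partial_aY_{H-h+1},$$

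where the list at step $h$ is $\pi_h(s)$. In scouting episode $t\ge2$, let $\nu^-\le\nu_t$ be the counts at the latest replay. Set

$$\beta^-=B/\bar\nu^-,\qquad u_t(\pi)=\langle\mu_\pi,\beta_t\rangle,\qquad u^-(\pi)=\langle\mu_\pi,\beta^-\rangle.$$

### B.1 Concentration

Realize the observations of each pair as successive entries of an i.i.d. tape. Use one tape for scouting and a fresh tape for each replay. Let $\mathcal G$ be the event that the following hold for all pairs and all $t\le T+1$.

- We have $\Sigma_t/2-B/10\le\nu_t\le2\Sigma_t+B/10$. The same bounds hold for the counts in a replay of $\pi_1,\dots,\pi_{t-1}$.
- Each tape average requested by the algorithm, of $k$ entries, has error $O(\sqrt{vL/k}+L/k)$.

A pair is examined at most $H$ times per episode, and $B\gg HL$. Freedman's and Bernstein's inequalities therefore give $\Pr[\mathcal G]\ge1-K^{-5}$. On $\mathcal G$, every replay supplies the requested samples, and $\bar\nu_t\gtrsim B+\Sigma_t$.

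Let $\mathcal E=\{e:v_e\ge K^{-0.2}\}$. On $\mathcal G$, we have $\check v\in[v/4,4v]$ on $\mathcal E$, and $\check v\le2K^{-0.2}$ elsewhere. Let $v'_t$ be $\check v$ projected onto $[v/4,4v]$ where $\nu_t\ge B$, and let $v'_t=v$ elsewhere. Define

$$\xi_t=\epsilon_tL\sqrt{v_t'/\bar\nu_t}\;\mathbf 1_{\mathcal E},\qquad\hat z=(\hat q-q)\,\mathbf 1_{\mathcal E}\mathbf 1\{\nu^-\ge B\},\qquad z_t=\hat z+\xi_t.$$

In $\hat z$ we use the requested tape entries whether or not the replay reveals them. Hence the coordinates of $\hat z$ are independent and centered, given the history before the replay.

Where $\nu_t<B$, we may take $\tilde q_t=q+z_t$. With $\eta=K^{-0.02}$, we then have on $\mathcal G$

$$q+z_t\in[0,1],\qquad z_t^2\le\eta^2v\beta^-,\qquad|\tilde q_t-q-z_t|\le\eta\beta^-.\tag{4}$$

Indeed, on $\mathcal E$ all errors and perturbations are $O(L\sqrt{v/\bar\nu^-})\ll v$, so there is no clipping. The remainder $\tilde q_t-q-z_t$ is zero there unless $\nu^-<B$. In that case $\beta^-=1$, and the remainder is $O(\sqrt{L/B})$. Off $\mathcal E$, the remainder is $O(LK^{-0.1}/\sqrt{\bar\nu^-})$. This is at most $\eta B/\bar\nu^-$ because $\bar\nu^-\le2KH$.

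### B.2 Linearization

Let $\tilde V_t(\pi)$ be the value of $\pi$ in the planning model, and let $\theta=K^{-0.01}$.

**Lemma 5.** *On $\mathcal G$, for all $t\ge2$ and all $\pi$,*

$$\frac{u_t}N-\theta(\Delta+u^-)\le\tilde V_t(\pi)-V_1^*(s_1)+\Delta-\langle x_\pi,z_t\rangle\le2Hu_t+\theta(\Delta+u^-),$$

*where $u_t$, $u^-$ and $\Delta$ are evaluated at $\pi$.*

*Proof.* Let $\mathbb E$ and $\mathbb E'$ refer to trajectories of $\pi$ under $q$ and $q'=q+z_t$, without stopping. Define four functions of a trajectory.

- $F_0$ sums $\beta_t(e)$ over all examinations.
- $F_1$ sums $\beta^-(e)$ over all examinations.
- $F_2$ sums the gaps $g_{H-h+1}$ over all steps.
- $F_3$ sums $z_t(e)(w_{H-h+1}(a)-c)$ over all examinations, where $c$ is the expected clicked weight of the rest of the list under $q$.

Their expectations under $q$ are $u_t$, $u^-$, $\Delta$ and $\langle x_\pi,z_t\rangle$. Telescoping over steps, and over positions within each list, shows that the value of $\pi$ under $q'$ is $V_1^*(s_1)-\mathbb E'F_2+\mathbb E'F_3$.

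By (4) and the chain rule, the KL divergence of the primed law from the unprimed law is at most $\eta^2\mathbb E'F_1$. Cauchy–Schwarz and the comparison of Hellinger distance with KL give

$$|\mathbb E'F-\mathbb EF|\le\sqrt{2\,\mathrm{KL}\cdot(\mathbb E'F^2+\mathbb EF^2)}.$$

Each $F_i$ satisfies $F_i^2\le NH^3(F_1+F_2)$. With $\Gamma=(\mathbb E+\mathbb E')(F_1+F_2)$, it follows that

$$|\mathbb E'F_i-\mathbb EF_i|\le\eta\sqrt{2NH^3}\,\Gamma.$$

The cases $i=1,2$ imply $\Gamma\le3(\Delta+u^-)$.

Now add stopping to the model $q'$. The stopping probability lies between $\mathbb E'F_0/(NH)$ and $\mathbb E'F_0$, and each stop gains between $H$ and $2H$. Finally, replace $q'$ by $\tilde q_t$. By (4) and coupling, this changes the value by at most $3H\eta\,\mathbb E'F_1$. All errors together are at most $P^{O(1)}\eta(\Delta+u^-)\le\theta(\Delta+u^-)$. ∎

### B.3 Total Effect of the Perturbations

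**Lemma 6.** *With probability at least $1-2K^{-5}$,*

$$\sum_{t\le T}|\langle x_{\pi_t},\xi_t\rangle|\le\tilde O(H\sqrt{SDK})+\frac14\sum_{t\le T}\Delta(\pi_t).$$

*Proof.* Call $(t,h,s)$ a *visit*. Its weight is $\Pr^{\pi_t}[s_h=s]$, its list is $A=\pi_{t,h}(s)$, and its horizon is $n=H-h+1$. Quantities without a horizon index refer to this $n$. Let $\mathsf S[\cdot]$ denote the weighted sum over visits. By Lemma 4,

$$\mathsf S[\bar g]\le\sum_t\Delta(\pi_t)+2NH.$$

Let $\zeta_t=\xi_t/v$ and $I_t=K^{1/4}+v\Sigma_t$. At a visit, write $\zeta$ and $I$ for their restrictions to its state. The sum to be bounded is at most $\mathsf S[|\langle\nabla Y,\zeta\rangle|]$, and on $\mathcal G$ we have $|\zeta|\lesssim L/\sqrt I$.

In each episode, $I_t(s,a)$ grows by the weighted sum of $\iota_a$ over the visits to $s$. This increment is at most $H\le K^{1/4}$. So every pair $(s',a)$ satisfies

$$\mathsf S\big[\mathbf 1\{s=s'\}\,\iota_a/I_a\big]\lesssim L.\tag{5}$$

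If lists are not long, then $D\ge(1+d)^2/(2N)\ge N/(2L^6)$. Cauchy–Schwarz with (1), (5) and Lemma 4 gives

$$\mathsf S[|\langle\nabla Y,\zeta\rangle|]\preceq\sqrt{SN\,\mathsf S[\mathrm{Var}\,Y]}\preceq H\sqrt{SDK}.$$

From now on, lists are long.

**Step 1: Few items lag behind.** Let $J_t(s)$ be $K^{1/4}$ plus the weighted sum of $\iota_*$ over visits to $s$ before episode $t$. Define the lagging items by

$$U_t(s)=\{a:I_t(s,a)<J_t(s)/4\}.$$

At each visit, at most $L^2d$ items have $\iota_a<\iota_*$. Hence $\sum_a(J_t(s)-I_t(s,a))_+\le L^2d\,J_t(s)$, and at most $2L^2d$ items have $I_t(s,a)<J_t(s)/2$.

Divide the episodes into $O(L)$ periods in which $J_t(s)$ at most doubles. An item that lags during a period had $I<J/2$ at the start of that period. Thus $|\bigcup_tU_t(s)|\preceq d$. By (5), and by the same argument for $J$,

$$\mathsf S\Big[\sum_{a\in U}\iota_a/I_a\Big]\preceq Sd,\qquad\mathsf S[\iota_*/J]\preceq S.\tag{6}$$

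**Step 2: Cancellation of signs.** Let

$$\mathcal C=\{a:\ a\notin U\ \text{ or }\ \nabla_aM>\lambda\}.$$

The vector $\nabla M$ depends only on $(s,h)$. The set $U$ and the magnitudes $|\zeta|$ are fixed before the signs are drawn. As $\lambda$ varies, $\mathcal C$ takes at most $N+1$ values. By Hoeffding's inequality and a union bound, on $\mathcal G$ and outside an event of probability $K^{-5}$, every visit satisfies

$$|\langle\nabla Y,\zeta\rangle|\preceq\big\|\mathbf 1_{\mathcal C}\nabla M/\sqrt I\big\|_2+\big\|(\nabla Y-\mathbf 1_{\mathcal C}\nabla M)/\sqrt I\big\|_1.\tag{7}$$

Fix a run for which this holds.

**Step 3: Chaining over the horizon.** Choose $\Lambda$ with $H\le2^\Lambda<2H$. Draw an auxiliary offset $o$ uniformly from $\{0,\dots,2^\Lambda-1\}$. For $0\le l\le\Lambda$, let $n_l$ be the smallest integer that is at least $n$ and congruent to $o$ modulo $2^l$. Set $n_{\Lambda+1}=0$. Then

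$$M=\sum_{l=0}^\Lambda G_l,\qquad G_l=M_{n_l}-M_{n_{l+1}}.$$

For fixed $o$ and $s$, the function $G_l$ is determined by $n_l$, which takes $O(H/2^l)$ values. Define

$$\sigma_l^2=\mathrm{Var}(Y_{n_l}-Y_{n_{l+1}})+2^l(\bar g_{n_l}+\bar g_{n_{l+1}}),\qquad\bar\rho=\sum_l\rho_{n_l},$$

$$\chi=d\min\Big\{H\bar\rho,\ \sum_l\mathrm{Var}\,Y_{n_l}\Big\}.$$

Lemma 3 gives $\bar\rho^2\preceq\iota_*\chi$. For $l\le\Lambda$, the shift $n_l-n$ is uniform on $\{0,\dots,2^l-1\}$, whatever $n$ is. So Lemma 4 applies after averaging over $o$. For $l<\Lambda$, compare both $Y_{n_l}$ and $Y_{n_{l+1}}$ with $Y_n$. Together with Lemma 3, this yields

$$\mathbb E_o\mathsf S[\sigma_l^2]\lesssim2^lHK,\qquad\mathbb E_o\mathsf S[\bar\rho]\preceq\frac{\kappa dHK}N,\qquad\mathbb E_o\mathsf S[\chi]\preceq H^2DK.\tag{8}$$

For a level $b\in(0,\infty]$, define nonnegative vectors $y_l$ and $\psi_l$ by

$$y_{l,a}^2=v_a\mathbb E\min\{|\partial_aG_l|,b\}^2,\qquad\psi_{l,a}=v_a\mathbb E(|\partial_aG_l|-b)_+.$$

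We claim that at each visit, one of $O(L)$ fixed levels $b$ achieves

$$\|y_l\|_2^2\preceq\sigma_l^2,\qquad\|\psi_l\|_1\preceq\bar\rho.\tag{9}$$

Write $G_l=G'+G''$, where $G'=Y_{n_l}-Y_{n_{l+1}}$ and $G''=R_{n_l}-R_{n_{l+1}}$. We have $|G''|\le3\cdot2^l$, and (2) gives $\mathbb E|G''|\le2\sigma_l^2/2^l+\bar\rho$. There are two cases.

- If $2^l\bar\rho\le\sigma_l^2$, then $\mathbb E(G'')^2\lesssim\sigma_l^2$. Take $b=\infty$, and apply Lemma 1 with $j=2$ to $G'-\mathbb EG'$ and to $G''$.
- Otherwise $\mathbb E|G''|\le3\bar\rho$. Let $b$ be the power of two in $[\sigma_l^2/\bar\rho,\,2\sigma_l^2/\bar\rho)$, which lies in $[K^{-2},K]$. Use $\min\{|x+y|,b\}^2\le2x^2+2b|y|$ and $(|x+y|-b)_+\le x^2/b+|y|$. Apply Lemma 1 with $j=2$ to $G'-\mathbb EG'$ and with $j=1$ to $G''$.

The terms $K^{-2}$ are absorbed because $\sigma_l^2\ge1/K$, and $\bar\rho\ge1/K$ in the second case. This proves (9).

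Now split $\nabla_aM=v_a\mathbb E[O_a\partial_aM]+v_a\mathbb E[(1-O_a)\partial_aM]$. By Cauchy–Schwarz, the first term is at most $\sum_l(\sqrt{\iota_a}\,y_{l,a}+\psi_{l,a})$. The second terms sum to at most

$$\mathbb E\sum_aX_a(1-O_a)\partial_aM\le\mathbb ER.$$

Indeed, at most one item has $X_a\partial_aM>0$, and if it is unexamined then $R\ge\partial_aM$.

Hence $\nabla M\le\sum_l\sqrt\iota\,y_l+\psi$ for a vector with $0\le\psi\le\nabla M$ and $\|\psi\|_1\preceq\bar\rho+\bar g$. Put $\delta=|\nabla Y-\mathbf 1_{\mathcal C}\nabla M|+\mathbf 1_{\mathcal C}\psi$. Then (7) becomes

$$|\langle\nabla Y,\zeta\rangle|\preceq\sum_l\big\|y_l\sqrt{\iota/I}\big\|_2+\sum_{a\notin U}\frac{\delta_a}{\sqrt{I_a}}+\sum_{a\in U}\frac{\delta_a}{\sqrt{I_a}}.$$

**Step 4: Summation.** The left side does not depend on $o$, so we may average each of the three terms over $o$.

*(i) Term 1.* For fixed $o$, the pair $(s,y_l)$ takes $\tilde O(SH/2^l)$ values. By (5), each value contributes $O(L)$ to $\mathsf S\big[\|y_l\sqrt{\iota/I}\|_2^2/\|y_l\|_2^2\big]$. Cauchy–Schwarz, (8) and (9) give

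$$\mathbb E_o\mathsf S\big[\|y_l\sqrt{\iota/I}\|_2\big]\preceq\sqrt{2^lHK\cdot SH/2^l}=H\sqrt{SK}.$$

*(ii) Term 2.* By Lemma 1 and (2), $\sum_{a\notin U}\delta_a\le\|\nabla R\|_1+\|\psi\|_1\preceq\bar\rho+\bar g$. These items have $I_a\ge J/4$. Since $\bar\rho^2\preceq\iota_*\chi$, (6) and (8) give

$$\mathbb E_o\mathsf S\big[(\bar\rho+\bar g)/\sqrt J\big]\preceq H\sqrt{SDK}+K^{-1/8}\mathsf S[\bar g].$$

*(iii) Term 3.* By Lemma 2(iii), $U\cap\mathcal C\subseteq A$, and $\delta_a\le3|\nabla_aY|+2g$ on $U$. Replacing $\delta_a$ by $\delta'_a=\min\{\delta_a,3|\nabla_aY|\}$ therefore costs at most $2NK^{-1/8}\mathsf S[g]$. By Lemma 2(ii),

$$\sum_{a\in U}\delta_a\le\|\nabla R\|_1+\|\psi\|_1+|U|\lambda\preceq\bar\rho+\frac dN\mathrm{Dev}\,Y+N\bar g.$$

By (1), $\sum_{a\in U}(\delta'_a)^2/\iota_a\lesssim\min\{\mathrm{Var}\,Y,\ H\sum_{a\in U}\delta_a\}$. Cauchy–Schwarz, (6), (8) and Lemma 4 now give

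$$\mathbb E_o\mathsf S\Big[\sum_{a\in U}\frac{\delta'_a}{\sqrt{I_a}}\Big]\preceq\sqrt{Sd\min\Big\{H^2K,\ \frac{\kappa dH^2K}N+HN\,\mathsf S[\bar g]\Big\}}\le H\sqrt{SDK}+\sqrt{P^2\,\mathsf S[\bar g]}.$$

The last term is at most $P^2K^{1/8}+K^{-1/8}\mathsf S[\bar g]$.

Altogether, the coefficient of $\mathsf S[\bar g]$ is $\tilde O(N)K^{-1/8}\le1/4$. The remaining terms are $\tilde O(H\sqrt{SDK})$. ∎

### B.4 Proof of Theorem 1

For counts $\nu$ and independent uniform signs $\epsilon$, define

$$\Psi(\nu)=\mathbb E_\epsilon\max_\pi\Big\{\Big\langle x_\pi,\ \tfrac L2\,\epsilon\sqrt{v/\bar\nu}\,\mathbf 1_{\mathcal E}\Big\rangle+\frac{\langle\mu_\pi,B/\bar\nu\rangle}N-\frac32\Delta(\pi)\Big\}.$$

Choosing an optimal $\pi$ shows that $\Psi\ge0$. For a convex function $\varphi$, the expectation $\mathbb E\varphi(\epsilon c)$ is even and convex in each $c_e$, so it is nondecreasing in $|c_e|$. In particular, $\Psi$ is nonincreasing in $\nu$.

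The effect of the estimation error is measured by

$$Z_\pm=\max_\pi\big\{\pm\langle x_\pi,\hat z\rangle+\theta u^-(\pi)-\Delta(\pi)/4\big\}.$$

Since $\pi_t$ maximizes $\tilde V_t$, Lemma 5 gives on $\mathcal G$

$$\max_\pi\Big\{\langle x_\pi,\xi_t\rangle+\frac{u_t(\pi)}N-\frac32\Delta(\pi)\Big\}+\frac12\Delta(\pi_t)\le Z_++Z_-+\langle x_{\pi_t},\xi_t\rangle+2Hu_t(\pi_t).\tag{10}$$

All terms are at most $K$ in absolute value, so (10) holds in expectation up to $O(K^{-4})$. Given the past, the first term has expectation at least $\Psi(\nu_t)$.

To bound $Z_\pm$, condition on the history before the latest replay. The coordinates of $\hat z$ are independent and centered. By Jensen's inequality and symmetry, replacing $\hat z$ by $\epsilon|\hat z-\hat z'|$, for an independent copy $\hat z'$, can only increase $\mathbb EZ_\pm$. By Bernstein's inequality,

$$16|\hat z-\hat z'|\le\tfrac L2\sqrt{v/\bar\nu^-}\,\mathbf 1_{\mathcal E}$$

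with probability at least $1-K^{-5}$. Since $16\theta\le1/N$, the monotonicity above gives $16\,\mathbb EZ_\pm\le\mathbb E\Psi(\nu^-)+O(K^{-4})$.

Let $\Psi_j=\mathbb E\Psi(\nu_{2^j+1})$. For $2^j<t\le2^{j+1}$, we obtain

$$\Psi_{j+1}+\tfrac12\mathbb E\Delta(\pi_t)\le\tfrac18\Psi_j+\mathbb E\big[\langle x_{\pi_t},\xi_t\rangle+2Hu_t(\pi_t)\big]+O(K^{-4}).$$

Sum over $2\le t\le T$. For $j\ge1$, the coefficient of $\Psi_j$ is $2^{j-1}$ on the left and at most $2^{j-3}$ on the right, so these terms can be dropped. Both $\Psi_0$ and $\Delta(\pi_1)$ are at most $P^{O(1)}$.

On $\mathcal G$, the bound $\bar\nu_t\gtrsim B+\Sigma_t$ gives $H\sum_tu_t(\pi_t)\lesssim HBSNL\le\sqrt K$. Lemma 6 then yields

$$\frac14\,\mathbb E\sum_{t\le T}\Delta(\pi_t)\le\tilde O(H\sqrt{SDK}),$$

and (3) completes the proof. ∎

## C Proof of the Lower Bound

We give one prior for each summand of $D$. Both use a dead state and a goal state, each absorbing. In the goal state, every regular item has attraction one and reward one. All other rewards are zero, and unused states are unreachable. Both constructions have an optimal policy with nonempty lists.

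### C.1 The First Summand

Take $b=\lfloor(S-3)/3\rfloor$ gadgets, each with a fork and two test states. Every outcome at $s_1$ leads to a uniformly random fork.

At a fork, items 1 and 2 have attraction one and lead to the two test states. At the test states, item 1 leads to the goal. Its attraction is $1/2+\delta$ at one test state and $1/2-\delta$ at the other, in an order chosen uniformly and independently for each gadget. Other items have attraction zero, and no click leads to the dead state.

The two possibilities for a gadget give histories with KL divergence $O(K\delta^2/b)$. Take $\delta$ to be a small multiple of $\sqrt{b/K}$. By Pinsker's inequality, $\hat\pi$ misses the better test state of each gadget with probability at least $1/4$. A miss loses at least $2\delta(H-3)$ when that gadget is reached. Hence $\mathbb E\Delta(\hat\pi)\gtrsim H\sqrt{S/K}$.

### C.2 The Second Summand

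**Construction.** Let $d\ge1$ and $m_0=\min\{m,d\}$. There are $N_0=m_0+d$ *jump items* and $m-m_0$ *fillers*. Set

$$j=\max\Big\{1,\Big\lfloor\frac{\min\{\kappa,m/m_0\}}{200}\Big\rfloor\Big\},\quad k=4j,\quad\alpha=\frac{c_1}{km},\quad\delta=c_2\sqrt{\frac{\alpha SN_0}{m_0k^2K}},$$

where $c_1,c_2$ are small constants. Then $\alpha m_0k^2\le4c_1$ and $\delta\le K^{-0.49}\le\alpha$. If there are no fillers, then $j=1$.

Level $0$ is the dead state and level $k$ is the goal. Each level in between has $b=\lfloor(S-3)/(k-1)\rfloor\gtrsim S/k$ states. Entering a level means entering a uniformly random state of it. Every outcome at $s_1$ leads to level $2j$. At a level $0<i<k$:

- No click leads to level $i-1$.
- A filler has attraction $\phi=1-2^{-1/(m-m_0)}\ge1/(2m)$ and leads to level $i+1$.
- A jump item has attraction $\alpha+\delta\vartheta_{s,a}$ and leads to the goal.

The $\vartheta_{s,a}$ are independent Bernoulli variables with mean $\gamma=m_0/N_0\le1/2$. Call the levels $j<i<3j$ *central*.

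**Step 1: Values.** Under any policy, consider the walk that moves up when some listed filler is attractive, and down otherwise. After a jump, continue it as a simple random walk. It agrees with the true level until a jump.

This walk moves up with probability at most $1/2$. So its level $i$ is a supermartingale, and $(k-i)^2$ grows by at least one per step in expectation. An episode therefore spends at most $k^2$ expected steps at intermediate levels. A list holds at most $2m_0$ jump items, so an episode contains a jump with probability at most $4\alpha m_0k^2\le1/100$.

For the rest of this step, let $\delta=0$, so that values depend only on the level. By optional stopping,

$$W_n(i)\le0.76\,n\quad(i\le3j),\qquad W_n(k)=n.\tag{11}$$

If there are fillers, we claim that for central $i$ and $n\ge\max\{4,H/2\}$,

$$W_n(i+1)-W_n(i-1)\gtrsim H/k.\tag{12}$$

Run an optimal policy from level $i-1$. Let a second process start at level $i+1$ and copy its lists and attraction outcomes. Stop copying when a jump occurs, the upper process reaches the goal, or the lower process dies. In every case, the upper process can then earn at least as much as the lower one.

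If $j\ge2$, then $k^2\le H/2500$. By optional stopping and Markov's inequality, the lower process dies first, within $20k^2$ steps, with probability at least $1/4-1/100-1/20$. The upper process is then at level 2. By listing exactly the fillers, it reaches the goal within $2k^2$ further steps with probability at least $2/k-2k/(2k^2)=1/k$. At least $H/4$ steps remain, which proves (12).

If $j=1$, copying ends after one step. An upward move gains at least $0.24(n-1)$ by (11), and a downward move gains at least $(n-3)/4$. This again proves (12).

**Step 2: Gaps.** Call a list *regular* if it consists of $m_0$ jump items followed by all fillers. Consider a central state at a step $2\le h\le j^2+1$, first with $\delta=0$. Every list is ignored with probability at least $1/3$. By (11) and (12), one of the following moves improves an irregular list by at least $P^{-O(1)}$.

- If a filler immediately precedes a jump item, swap them. The gain is $\Omega(\phi\alpha H)$.
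- If the list is not full, append a missing item. The gain is $\Omega(\alpha H/k)$.
- Otherwise, the list is full and lacks a filler. Delete a jump item, losing at most $\alpha H=c_1H/(km)$. Then append the filler, gaining $\Omega(H/(km))$. For small $c_1$, the net gain has the latter order.

Restoring $\delta$ changes each optimal Q-value by at most $\delta NH^2$. So irregular lists still have gap at least $\delta NH^2$.

A regular list $A$ has value $w-(w-c)\prod_a(1-q_a)$, where the product is over its jump items. Here $w$ is the weight of a jump item, $c$ is the value of the rest of the list, and $w-c\gtrsim H$ by (11). Comparing with the best regular list shows that the gap is $\Omega(\delta H\,\mathrm{miss}(s,A))$, where

$$\mathrm{miss}(s,A)=\min\Big\{m_0,\sum_a\vartheta_{s,a}\Big\}-\sum_{a\in A}\vartheta_{s,a}\ge0,$$

and the sums run over jump items.

Obtain $\pi'$ from $\hat\pi$ by replacing each irregular list at an intermediate level with a fixed regular list. Consider the steps $2\le h\le j^2+1$ before the trajectory first leaves the central levels. The two policies agree on these steps until $\hat\pi$ plays an irregular list. The gap of that list is at least $\delta H$ times the largest possible total of misses. Hence $\Delta(\hat\pi)$ is at least a constant times $\delta H$ times the expected total of misses of $\pi'$ on these steps.

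Let $\omega_h(s)$ be the probability that the simple random walk is at $s$ at step $h$ and has not left the central levels. Under $\pi'$, the corresponding probability is at least $(1-2\alpha m_0)^{j^2}\omega_h(s)\ge\omega_h(s)/2$. This also holds without fillers, since then only $h=2$ occurs. Therefore

$$\Delta(\hat\pi)\gtrsim\delta H\sum_{h=2}^{j^2+1}\sum_s\omega_h(s)\,\mathrm{miss}(s,\pi'_h(s)).\tag{13}$$

Kolmogorov's inequality gives $\sum_{h,s}\omega_h(s)\ge j^2/2$. The walk visits any level at most $j$ times in expectation before leaving the center, so $\sum_h\omega_h(s)\le j/b$.

**Step 3: Information.** Let $\mathrm{TV}_{s,a}$ be the total variation distance between the laws of the history given $\vartheta_{s,a}=0$ and given $\vartheta_{s,a}=1$. Any regular list $A$ computed from the history satisfies

$$\mathbb E\sum_{a\in A}\vartheta_{s,a}=\gamma\sum_a\Pr[a\in A\mid\vartheta_{s,a}=1]\le\frac{m_0}2+\gamma\sum_a\mathrm{TV}_{s,a}.$$

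Assign the items with $\vartheta_{s,a}=1$ to $m_0$ bins at random, and count the nonempty bins. This shows that $\mathbb E\min\{m_0,\sum_a\vartheta_{s,a}\}\ge(1-1/e)m_0$. Hence

$$\mathbb E\,\mathrm{miss}(s,A)\ge\frac{m_0}8-\gamma\sum_a\mathrm{TV}_{s,a}.$$

Let $\nu_{s,a}$ count the examinations of a jump pair. Pinsker's inequality, convexity and the chain rule for KL divergence, together with $\Pr[\vartheta_{s,a}=0]\ge1/2$, give $\mathrm{TV}_{s,a}^2\lesssim\mathbb E[\nu_{s,a}]\,\delta^2/\alpha$. By Step 1, $\sum_{s,a}\mathbb E\nu_{s,a}\le2m_0k^2K$. Cauchy–Schwarz then gives

$$\gamma\sum_{s,a}\mathrm{TV}_{s,a}\lesssim\gamma\sqrt{SN_0\cdot m_0k^2K\delta^2/\alpha}=c_2Sm_0.$$

The expected double sum in (13) is thus at least $j^2m_0/16-O(c_2Sm_0j/b)$, which is $\Omega(k^2m_0)$ for small $c_2$. Consequently,

$$\mathbb E\Delta(\hat\pi)\gtrsim\delta Hk^2m_0\gtrsim H\sqrt{\frac SK\cdot\frac{N_0km_0}m}.$$

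Finally, $N_0\ge d$, $k\gtrsim\min\{\kappa,m/m_0\}$ and $m_0/m\ge d/N$. So $N_0km_0/m\gtrsim\min\{d,\kappa d^2/N\}$.

Taking the harder of the two priors proves the bound on $\mathbb E\Delta(\hat\pi)$. Applying it to each of $\pi^1,\dots,\pi^K$ proves the regret bound. ∎
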